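\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}\def\cO{\mathcal{O}}\def\cS{\mathcal{S}}\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\Ball{\mathbb{B}}
\def\eps{\varepsilon}
\def\risk{\mathcal{R}}
\def\gen{\mathsf{gen}}
\def\dist{\mathsf{dist}}
\DeclareMathOperator*{\avg}{avg}

\title{Learning coding schemes with $\ell_p$-bounded neural reconstruction maps:\\ a phase transition at $p=(7-\sqrt{17})/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

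\begin{abstract}
Lee and Raginsky proved that coding schemes with neural reconstruction maps generalize at the rate $n^{-1/2}$, almost independently of the width, if the weight matrices have bounded entrywise $\ell_1$ norms. We ask which entrywise $\ell_p$ norms can take the place of $\ell_1$. In supervised learning with ReLU nets, every $p\le 2$ works. For ReLU reconstruction maps on a Euclidean ball, we show that the range ends at $p_*=(7-\sqrt{17})/2\approx1.438$. For every fixed depth $\ell\ge2$ and every $p\in[1,2]$, the generalization error, in the worst case over all widths and dimensions, is $n^{-\rho(p)}$ up to logarithmic factors, where
\[
\rho(p)=\min\left\{\frac12,\ \frac{(4-p)^2}{2p(6-p)}\right\}.
\]
The upper bound comes from covering the networks up to rotations. The lower bound uses a network that checks a proof contained in its latent vector. For general convex codebooks, the exact exponent is $1/p-1/2$.
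\end{abstract}

\section{Introduction}\label{sec:intro}
A finite-dimensional \textit{coding scheme} describes a data vector by the point of a codebook whose image under a reconstruction map lies closest to it. Linear reconstruction maps give vector quantization, principal component analysis, and sparse coding \cite{mp}, while neural nets give models such as generative latent optimization \cite{glo}. These schemes have no separately parametrized encoder, so their complexity is that of the reconstruction map, seen through a minimization over the codebook. It is natural to ask whether the norm constraints that control a neural net as a predictor control it equally well in this role.

Lee and Raginsky \cite{lr} gave a positive answer for one norm. Their ``wide net'' theorem \cite[Theorem~4.1]{lr} bounds the generalization error of depth-$\ell$ reconstruction maps with bounded entrywise $\ell_1$ norms by $\tilde\cO(\sqrt{\ell^3/n})$, where the widths enter only through logarithms. For ReLU predictors, much less is needed: peeling off one layer at a time gives the rate $n^{-1/2}$ under entrywise $\ell_p$ constraints for all $p\le2$, including the Frobenius norm used in weight decay \cite{nts,grs}. Lee and Raginsky observed that the minimization over the codebook obstructs this argument. Their covering argument does extend to $p>1$, but it yields only $n^{-(1/p-1/2)}$, which is vacuous at $p=2$.

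In this paper, we determine how far the wide net theorem extends, and what replaces it afterwards. For ReLU nets whose codebook is a Euclidean ball, as in \cite{glo}, the rate $n^{-1/2}$ survives precisely up to $p_*=(7-\sqrt{17})/2$. Beyond that point, coding schemes need polynomially more samples than predictors with the same weights. The table lists the exponents of $1/n$ in the worst-case generalization error. The first row is essentially known. For the other two we prove upper and lower bounds that agree up to logarithmic factors.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|ccc}
 & $1\le p\le2$ & $p=1$ & $p=3/2$ & $p=2$\\ \hline
supervised learning & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
coding, Euclidean codebook & $\min\big\{\frac12,\frac{(4-p)^2}{2p(6-p)}\big\}$ & $1/2$ & $25/54$ & $1/4$\\
coding, general codebook & $1/p-1/2$ & $1/2$ & $1/6$ & $0$
\end{tabular}
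\end{center}

Section~\ref{sec:framework} defines the classes of reconstruction maps and records the supervised benchmark. Section~\ref{sec:ball} contains the main results, which concern the Euclidean codebook. Section~\ref{sec:general} treats general codebooks, for nets of size polynomial in $n$. The proofs are collected in Appendix~\ref{sec:proof}.

\paragraph{Notation}
As in \cite{lr}, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_p$ is the entrywise $\ell_p$ norm. Thus $\|A\|\le\|A\|_2\le\|A\|_p$ for $p\le2$. We write $\Ball^k$ for the closed Euclidean unit ball of $\Reals^k$. The letter $C$ and the notation $\cO(\cdot)$ refer to absolute constants, which may change from line to line, and $\tilde\cO(\cdot)$ also hides logarithmic factors. Logarithms are natural, and $n\ge3$ throughout.

\section{The framework of $\ell_p$-bounded coding schemes}\label{sec:framework}
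Let $Z$ be a random element of $\cZ=\Ball^d$ with law $P$, and let $\cH\subseteq\Ball^k$ be a compact \textit{codebook}. For a continuous \textit{reconstruction map} $f:\cH\to\cZ$, put
\[
e_f(z):=\min_{h\in\cH}\|z-f(h)\|^2,\qquad \risk(P,f):=\E_P[e_f(Z)].
\]
For a class $\cF$ of such maps, let $\risk(P,\cF):=\inf_{f\in\cF}\risk(P,f)$. If $P_n$ is the empirical distribution of $n$ independent samples from $P$, the \textit{generalization error} is
\[
\gen(P,\cF):=\sup_{f\in\cF}|\risk(P,f)-\risk(P_n,f)|.
\]
An empirical risk minimizer $\hat f$ satisfies $\risk(P,\hat f)-\risk(P,\cF)\le2\,\gen(P,\cF)$.

Let $\sigma(x)=\max\{x,0\}$ act componentwise. A ReLU net of depth $\ell\ge2$ and widths $w_0=k,w_1,\dots,w_\ell=d$ is a map
\begin{align}\label{eq:net}
g(h)=A_\ell\,\sigma\big(A_{\ell-1}\cdots\sigma(A_1h)\cdots\big),\qquad A_j\in\Reals^{w_j\times w_{j-1}}.
\end{align}
With $\pi_\cZ(v)=v/\max\{1,\|v\|\}$ denoting the projection onto $\cZ$, we study the class
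\[
\cF_{\ell,p}:=\big\{\pi_\cZ\circ g\ :\ \|A_j\|_p\le M_j\text{ for }j=1,\dots,\ell\big\},\qquad M:=\prod_{j=1}^\ell M_j\ge1.
\]
We take $1\le p\le2$. For $p>2$ the constraint is void when the width is unrestricted, because splitting each neuron of a hidden layer into $K$ copies multiplies the product of the norms by $K^{2/p-1}$ (cf.\ \cite{nts}). The following exponents will be used throughout:
\begin{align}\label{eq:exponents}
\alpha:=\frac1p-\frac12,\qquad \beta:=\frac2p-\frac12,\qquad \kappa:=\frac{2-\alpha/\beta}{\beta}=\frac{2p(6-p)}{(4-p)^2},\qquad \rho:=\min\left\{\frac12,\frac1\kappa\right\}.
\end{align}
As $p$ goes from $1$ to $2$, $\kappa$ increases from $10/9$ to $4$. It equals $2$ when $p^2-7p+8=0$, that is, at $p=p_*$.

\subsection{Relationship to supervised learning}
If the latent vector is observed together with the data vector, the problem becomes regression. The next proposition is a routine vector-valued consequence of the bound of Golowich, Rakhlin, and Shamir \cite{grs}. We include it so that the two problems can be compared under the same loss.

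\begin{proposition}\label{prop:sup}
Let $(H_1,Z_1),\dots,(H_n,Z_n)$ be independent copies of a random element $(H,Z)$ of $\Ball^k\times\Ball^d$. Then
\[
\E\sup_g\left|\frac1n\sum_{i=1}^n\|Z_i-g(H_i)\|^2-\E\|Z-g(H)\|^2\right|\le C\sqrt{\frac\ell n},
\]
where the supremum is over the nets \eqref{eq:net} with $\|A_j\|_2\le1$ for all $j$.
\end{proposition}

Any slower rate for $\cF_{\ell,p}$ with $M=1$ is therefore caused by the minimization over $h$.

\section{Learning coding schemes with a Euclidean codebook}\label{sec:ball}
In this section, $\cH=\Ball^k$. For linear reconstruction maps, Maurer and Pontil \cite{mp} obtained generalization bounds that are free of $d$ and polynomial in $k$. For neural nets with $p>1$, the bounds known to us count parameters. This is the case for \cite[Theorem~4.2]{lr}, and for what follows from later sup-norm covering estimates \cite{ob,dsx}. Norm-based bounds for autoencoders, such as \cite{em}, replace the minimization over $h$ by a norm-bounded encoder, which makes supervised techniques applicable. An optimization inside the loss also appears in adversarially robust learning \cite{yrb,afm}, where it creates a similar difficulty for peeling.

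\subsection{A generalization bound free of all dimensions}

\begin{theorem}[upper bound]\label{thm:upper}
Let $1\le p\le2$ and $\cH=\Ball^k$. For all $k$, $d$, all widths, all $P$, and any $\delta\in(0,1)$,
\[
\gen(P,\cF_{\ell,p})\le\frac{CM(\ell\log n)^{1+\rho}}{n^{\rho}}+\sqrt{\frac{\log(1/\delta)}{2n}}
\]
with probability at least $1-\delta$.
\end{theorem}

For $p\le p_*$ this is of order $\tilde\cO(M\sqrt{\ell^3/n})$. For ReLU nets on a ball, we thus recover the order of the wide net theorem under a weaker norm constraint, and without its logarithmic dependence on the widths.

The class $\cF_{\ell,p}$ has no dimension-free cover in the supremum norm. However, $e_f$ depends on $f$ only through its range, which does not change when the codebook is rotated. Rotations of the data space can be handled separately, at a cost of only $\eps^{-2}\log n$ in entropy. The main step is therefore the following estimate.

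\begin{proposition}[covering up to rotations]\label{prop:cover}
Fix $k,d,\ell$, and let $\cG$ be the set of all nets \eqref{eq:net}, of arbitrary hidden widths, with $\|A_j\|_p\le1$ for all $j$. For every $\eps\in(0,1]$ there is a finite set $\cG_\eps\subset\cG$ with
\[
\log|\cG_\eps|\le C\ell\left(\frac\ell\eps\right)^{\kappa}\log\frac{2\ell}{\eps}
\]
such that every $g\in\cG$ satisfies $\sup_{h\in\Ball^k}\|g(h)-Ug'(Oh)\|\le\eps$ for some $g'\in\cG_\eps$ and some orthogonal matrices $U,O$.
\end{proposition}

The exponent $\kappa$ comes from two approximations. First, a variant of Maurey's empirical method \cite{pisier,barron} reduces each hidden layer to $m$ neurons, with error of order $m^{-\beta}$ and without leaving $\cG$. Second, each weight matrix is replaced by a matrix with $mr$ nonzero entries plus a matrix of rank $2r$. The remainder has spectral norm at most $(mr)^{-\alpha}r^{-1/2}$. It can be made to avoid the $r$ most influential neurons, so that the adjacent layer damps it by a further factor $r^{-\alpha}$. Setting both errors, $m^{-\beta}$ and $m^{-\alpha}r^{-\beta}$, equal to $\eps$ leaves about $mr=\eps^{-\kappa}$ parameters per layer.

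\subsection{A matching lower bound}
In supervised learning, these $mr$ parameters cannot slow the rate below $n^{-1/2}$, by Proposition~\ref{prop:sup}. The minimization over the codebook gives access to essentially all of them.

\begin{theorem}[lower bound]\label{thm:lower}
Let $1\le p\le2$, $\ell\ge2$, $n\ge3$ and $M_1,\dots,M_\ell$ be given. There are $k,w_1,\dots,w_{\ell-1}\le n^{(4-p)/(6-p)}(\log n)^C$ such that the following holds for $\cH=\Ball^k$ and every $d\ge C\log n$. There is a finite class $\cF\subset\cF_{\ell,p}$, whose members differ only in their first weight matrix, such that every learning rule $\hat f$ with values in $\cF$, randomized or not, satisfies
\[
\sup_P\Big[\E\,\risk(P,\hat f)-\risk(P,\cF)\Big]\ge\frac{\min\{1,Mn^{-1/\kappa}\}}{(\log n)^{C\ell}}.
\]
In particular, $\sup_P\E\,\gen(P,\cF_{\ell,p})$ is at least half of the right-hand side.
\end{theorem}

The zero map, with $P$ uniform on the origin and one unit vector, already has expected generalization error of order $n^{-1/2}$. Hence, for fixed $\ell$ and $M$, the two theorems give
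\[
\sup_{k,\,d,\,w_1,\dots,w_{\ell-1},\,P}\E\,\gen(P,\cF_{\ell,p})=n^{-\rho}\quad\text{up to powers of }\log n,\qquad1\le p\le2.
\]
For $p\ge p_*$ they also match in their dependence on $M$. Comparing with Proposition~\ref{prop:sup}, we see that the obstruction noted in \cite{lr} is inherent. When $p>p_*$, no inequality can bound the generalization error of coding schemes by the supervised one at the cost of factors polylogarithmic in $n$ and in the size of the net.

The net in Theorem~\ref{thm:lower} stores a table of signs with $r$ rows and about $m$ columns. A data point asserts that a given entry of the table has a given value. It is reconstructed well only if some latent vector proves the assertion. The proof contains an encoded row of the table, which $2r$ densely connected neurons compare with the stored one. It also contains a record of how the entry is extracted from that row, which $\tilde\cO(m)$ sparsely connected neurons check. The norm constraint allows the net to measure only the \textit{fraction} of failed checks, so the extraction must tolerate errors. This design borrows from probabilistically checkable proofs of proximity \cite{bghsv}, and the code follows the idea of Spielman's recursive error reduction \cite{spielman} (see also the nested codes of \cite{km}). We construct everything that we need directly.

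\begin{remark}
The hard distributions lie in a subspace of dimension $\cO(\log n)$, so a low intrinsic dimension of this order does not help. Since $d$ may be arbitrarily large, the convention $k\le d$ of \cite{lr} can be respected.
\end{remark}

\begin{remark}
The class $\cF$ has the layerwise product form allowed in \cite{lr}. For the full class $\cF_{\ell,p}$, we determine the exponent of the generalization error, but we do not claim a lower bound on the excess risk of every learning rule. We also do not determine the logarithmic factors or the optimal dependence on $\ell$.
\end{remark}

\section{General codebooks and activation functions}\label{sec:general}
The wide net theorem of \cite{lr} allows any compact codebook and any Lipschitz activation functions that fix the origin. In this generality, it does not extend to any $p>1$.

\begin{theorem}[general codebook]\label{thm:general}
Let $1\le p\le2$ and $w:=\max_{0\le j\le\ell}w_j$.
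\begin{enumerate}
\item[(a)] For every compact $\cH\subseteq\Ball^k$ and every $P$,
\[
\E\,\gen(P,\cF_{\ell,p})\le CM\big(\ell\log(nw)\big)^{1+\alpha}\,n^{-\alpha}.
\]
This remains true if the ReLU in each layer is replaced by a fixed $1$-Lipschitz map that sends $0$ to $0$.
\item[(b)] For every $n\ge3$ and $\ell\ge2$ there are widths with $w\le Cn$, a convex polytope $\cH\subseteq\Ball^k$, and a distribution $P$ such that, with ReLU activations,
\[
\E\,\gen(P,\cF_{\ell,p})\ge(\log n)^{-C\ell}\min\{1,Mn^{-\alpha}\}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the covering argument of \cite{lr}, applied to $\ell_p$ balls. Part (b) is much simpler than Theorem~\ref{thm:lower}, because the codebook can be made to contain only valid proofs, so that the net has almost nothing to check. It is similar in spirit to constructions of Magen and Shamir \cite{ms}, in which a specially designed Lipschitz function reads a labeling of the sample from a weight matrix. The gap between $\alpha$ and $\rho$ shows that the shape of the codebook affects the exponent for every $p\in(1,2]$.

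\appendix
\section{Proofs}\label{sec:proof}
We use symmetrization, the contraction principle, Gaussian concentration, and the Kahane--Khintchine and Sudakov--Fernique inequalities in their standard forms \cite{lt}. We also use the following elementary fact:
\begin{align}\label{eq:tail}
\text{if $\|v\|_p\le1$, deleting the $N$ largest entries of $v$ leaves $\ell_2$ norm at most $N^{-\alpha}$.}
\end{align}
Here ``largest'' refers to absolute value. The remaining entries are at most $N^{-1/p}$ in absolute value, so their squares sum to at most $N^{-(2-p)/p}$. Three auxiliary lemmas are proved in Sections~\ref{ssec:code}--\ref{ssec:chain}.

\subsection{Proof of Proposition~\ref{prop:sup}}
Let $\cS$ be the class of real-valued ReLU nets of depth $\ell$ whose weight matrices have Frobenius norm at most $1$. It is symmetric. For independent random signs $\xi_i$ and any vectors $x_i$, \cite[Theorem~1]{grs} states that
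\begin{align}\label{eq:grs}
\E\sup_{\phi\in\cS}\sum_i\xi_i\phi(x_i)\le\big(\sqrt{2\ell\log2}+1\big)\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
\end{align}
The $j$th coordinate of $g$ is $\lambda_j\phi_j$, with $\phi_j\in\cS$ and $\sum_j\lambda_j^2\le1$. We symmetrize, condition on the sample, and expand the square. The term $\|Z_i\|^2$ contributes at most $\sqrt n$ to the expected Rademacher sum. The term $\|g(H_i)\|^2=\sum_j\lambda_j^2\phi_j(H_i)^2$ contributes at most $C\sqrt{\ell n}$, by contraction and \eqref{eq:grs}, since $|\phi_j|\le1$ on $\Ball^k$. For the cross term, the Cauchy--Schwarz inequality and homogeneity give
\[
\sup_g\Big|\sum_i\xi_i\langle Z_i,g(H_i)\rangle\Big|^2\le\sum_{j=1}^d\sup_{\phi\in\cS}\Big|\sum_i\xi_i\,\mathsf{sign}(Z_{ij})\,\phi(|Z_{ij}|H_i)\Big|^2.
\]
By \eqref{eq:grs} and the Kahane--Khintchine inequality, the $j$th summand has expectation at most $C\ell\sum_iZ_{ij}^2$. These bounds add up to at most $C\ell n$, which completes the proof.

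\subsection{Proof of Proposition~\ref{prop:cover}}
Fix $\eta\in(0,1]$ and put
\[
m:=\lceil\eta^{-1/\beta}\rceil,\qquad r:=\lceil m^{1-\alpha/\beta}\rceil\le m,\qquad N:=mr\le C\eta^{-\kappa},\qquad\tau:=N^{-\alpha}r^{-1/2}.
\]
Since $\beta=2\alpha+1/2$, we have
\begin{align}\label{eq:balance}
\tau r^{-\alpha}=m^{-\alpha}r^{-\beta}\le m^{-\beta}\le\eta.
\end{align}

\paragraph{Step 1: reducing the widths}
We show that every $g\in\cG$ is within $C\ell\eta$, uniformly on $\Ball^k$, of a net in $\cG$ whose hidden widths all equal $m$.

Consider hidden layer $j$. Normalizing the columns of $A_{j+1}$ and the rows of $A_j$, write
\[
A_{j+1}\sigma(A_jx)=\sum_ic_i\,u_i\,\sigma(\langle v_i,x\rangle),\qquad\|u_i\|_p=\|v_i\|_p=1,\quad c_i>0.
\]
By the Cauchy--Schwarz inequality, $\sum_ic_i^{p/2}\le1$. Conversely, any such sum with $\sum_ic_i^{p/2}\le1$ is realized by two matrices of $\ell_p$ norm at most $1$, with columns $\sqrt{c_i}u_i$ and rows $\sqrt{c_i}v_i$.

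Call $i$ \textit{light} if $c_i^{p/2}\le1/m$. Let $\mu:=\sum_{\text{light}}c_i^{p/2}$ and $T:=\sum_{\text{light}}c_i$, so that $T\le\mu m^{1-2/p}$. We keep the other terms, of which there are at most $(1-\mu)m$. If $\mu m<1$, we discard the light terms, with error at most $T\le m^{-2/p}\le m^{-\beta}$ on the unit ball.

Otherwise, let $m':=\lfloor\mu m\rfloor\ge\mu m/2$. Draw light indices $i_1,\dots,i_{m'}$ independently with probabilities $c_i/T$, and replace the light terms by the unbiased estimate $(T/m')\sum_su_{i_s}\sigma(\langle v_{i_s},x\rangle)$. The new sum has at most $m$ terms. It still satisfies the norm constraint, because
\[
m'(T/m')^{p/2}\le(\mu m)^{1-p/2}\mu^{p/2}m^{p/2-1}=\mu.
\]
To bound the error, let $\gamma_s,\gamma_s'$ be independent standard Gaussians, and let $x,y$ range over unit balls. Given the indices, the increments of the process $\sum_s\gamma_s\langle u_{i_s},y\rangle\sigma(\langle v_{i_s},x\rangle)$ are dominated in $L^2$ by those of $\sqrt2\sum_s(\gamma_s\langle u_{i_s},y\rangle+\gamma_s'\langle v_{i_s},x\rangle)$. The expected supremum of the latter is at most $2\sqrt{2m'}$. By Gaussian symmetrization and the Sudakov--Fernique inequality, some choice of indices has uniform error at most
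\[
CT/\sqrt{m'}\le C\sqrt{\mu}\,m^{1/2-2/p}\le Cm^{-\beta}.
\]

We apply this to each hidden layer in turn, and pad with zero neurons. At every stage the input of the layer lies in the unit ball and the later layers are $1$-Lipschitz, so the errors add up to at most $C\ell\eta$.

\paragraph{Step 2: describing one matrix}
We claim that for each $k'$ there is a set $\cD$ of $m\times k'$ matrices, with $\log|\cD|\le CN\log(2N/\eta)$, that has the following property. For every $m\times k'$ matrix $A$ with $\|A\|_p\le1$ and every set $I$ of $r$ rows, there are $\hat A\in\cD$, an orthogonal matrix $O$, and a matrix $R$ with
\begin{align}\label{eq:describe}
\|AO-\hat A-R\|\le\eta,\qquad\|R\|\le\tau,\qquad R=0\text{ on the rows in }I.
\end{align}
If $k'=m$, then $O$ can be taken to be the identity.

Let $A^\circ$ be $A$ with the rows in $I$ set to zero, and let $S$ retain the $N$ largest entries of $A^\circ$. By \eqref{eq:tail}, $\|A^\circ-S\|_2\le N^{-\alpha}$. Let $R_0$ be what remains of $A^\circ-S$ after its $r$ leading singular components are removed. Then $\|R_0\|\le\tau$, and $R_0$ vanishes on the rows in $I$. Thus
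\[
A=S+L+R_0,\qquad\mathrm{rank}(L)\le2r,\qquad\|L\|\le\|L\|_2\le1.
\]
After a permutation of the columns, $S$ is supported on the first $\min\{N,k'\}$ of them. Rounding its entries to multiples of $\eta/(2N)$ gives a matrix $\hat S$ with $\|S-\hat S\|\le\eta/2$. There are at most $(CmN^2/\eta)^N$ possible values of $\hat S$.

For each such value, fix a subspace $E\subseteq\Reals^{k'}$ of dimension $\min\{k',m+2r\}$ that contains the row space of $\hat S$. The row spaces of $\hat S$ and $L$ together span a space of dimension at most $\dim E$. Hence there is an orthogonal $O$ such that $\hat SO=\hat S$ and the rows of $LO$ lie in $E$. In an orthonormal basis of $E$, the matrix $LO$ is a product of two matrices of spectral norm at most $1$, of sizes $m\times2r$ and $2r\times\dim E$. By the volumetric estimate, such products have an $(\eta/2)$-net of size $(C/\eta)^{8N}$. Let $\hat L$ be a net point nearest to $LO$. Then \eqref{eq:describe} holds with $\hat A=\hat S+\hat L$ and $R=R_0O$, the permutation being absorbed into $O$. If $k'=m$, then $k'\le N$ and $E=\Reals^{k'}$, so neither the permutation nor the rotation is needed.

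\paragraph{Step 3: describing a net}
Take a net in $\cG$ with hidden widths $m$. For $j<\ell$, let $I_j$ index the $r$ columns of $A_{j+1}$ of largest $\ell_p$ norm. Let $I_\ell$ index the $r$ rows of $A_{\ell-1}$ of largest $\ell_p$ norm. Applying \eqref{eq:tail} to the vector of these norms, we find that
\begin{align}\label{eq:damp}
\begin{gathered}
\text{the columns of $A_{j+1}$ outside $I_j$, and the rows of $A_{\ell-1}$ outside $I_\ell$,}\\
\text{form matrices of Frobenius norm at most $r^{-\alpha}$.}
\end{gathered}
\end{align}
Apply Step~2 to $(A_j,I_j)$ for $j<\ell$, and to $(A_\ell^\top,I_\ell)$. Only $A_1$ and $A_\ell$ need to be rotated, the first on the right and the second on the left. These rotations preserve \eqref{eq:damp} and the bounds $\|A_j\|\le1$. Call $(I_j,\hat A_j)_{j\le\ell}$ the \textit{label} of the net. The logarithm of the number of labels is at most $C\ell\eta^{-\kappa}\log(2/\eta)$.

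Let $A_{1:\ell}$ and $A'_{1:\ell}$ be the rotated weights of two nets with the same label. We replace $A_j$ by $A'_j$ in the order $j=1,\dots,\ell$. For $j<\ell$ we have $A_j-A'_j=R+R'$, where $R$ vanishes on the rows in $I_j$, $\|R\|\le2\tau$, and $\|R'\|\le2\eta$. If $\|x\|\le1$, the vector $\sigma(A_jx)-\sigma((A_j-R)x)$ is supported outside $I_j$ and has norm at most $2\tau$. By \eqref{eq:damp} and \eqref{eq:balance},
\[
\|A_{j+1}\sigma(A_jx)-A_{j+1}\sigma(A'_jx)\|\le2\tau r^{-\alpha}+2\eta\le4\eta.
\]
For $j=\ell$ the same decomposition holds with $R$ vanishing on the columns in $I_\ell$. The part of $\sigma(A'_{\ell-1}x)$ outside $I_\ell$ has norm at most $r^{-\alpha}$, so the last replacement also changes the output by at most $4\eta$.

The two rotated nets are therefore within $4\ell\eta$ of each other on $\Ball^k$. Let $\cG_\eps$ contain one unrotated net for each label that occurs. Together with Step~1, the choice $\eta=\eps/(C\ell)$ proves the proposition.

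\subsection{Proof of Theorem~\ref{thm:upper}}
By homogeneity, every $f\in\cF_{\ell,p}$ has the form $\pi_\cZ\circ(Mg)$ with $g\in\cG$. Fix $z_1,\dots,z_n\in\cZ$ and $\eps\in(0,1]$. Take $g',U,O$ from Proposition~\ref{prop:cover}, and put $f_U:=\pi_\cZ\circ(MUg')$. The projection is nonexpansive, the map $v\mapsto\|z-v\|^2$ is $4$-Lipschitz on $\cZ$, and $O\Ball^k=\Ball^k$. Hence $|e_f-e_{f_U}|\le4M\eps$ on $\cZ$.

It remains to discretize $U$ for each fixed $g'$. Write $g'=A_\ell\Phi$, where $\Phi$ is the output of the last hidden layer. On matrices of the same size as $A_\ell$, define the seminorm
\[
\|A\|_*:=\max_{i\le n}\sup_{h\in\Ball^k}|\langle z_i,A\Phi(h)\rangle|.
\]
The set $\Phi(\Ball^k)$ contains $0$ and is contained in $\{\sigma(A_{\ell-1}x):\|x\|\le1\}$. For a standard Gaussian vector $\gamma$, the Sudakov--Fernique inequality thus gives $\E\sup_h|\langle\gamma,\Phi(h)\rangle|\le2\|A_{\ell-1}\|_2\le2$. This supremum is a $1$-Lipschitz function of $\gamma$. If $G$ is a standard Gaussian matrix, then $G^\top z_i$ is distributed as $\|z_i\|\gamma$, so Gaussian concentration yields $\E\|G\|_*\le2+\sqrt{2\log n}$.

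The dual Sudakov inequality \cite{ptj}, \cite[Section~3.3]{lt} states that, for any seminorm $\|\cdot\|_*$ on a Euclidean space, the Euclidean unit ball can be partitioned into at most $\exp(C(\E\|G\|_*)^2/\eps^2)$ sets of $\|\cdot\|_*$-diameter at most $\eps$. All the matrices $UA_\ell$ lie in the Frobenius unit ball. Suppose that $UA_\ell$ and $U'A_\ell$ lie in the same set of the partition. The vectors $MUg'(h)$ and $MU'g'(h)$ have the same norm, so $\pi_\cZ$ multiplies both by the same factor in $(0,1]$. Consequently,
\[
\big|\|z_i-f_U(h)\|^2-\|z_i-f_{U'}(h)\|^2\big|\le2M|\langle z_i,(U-U')g'(h)\rangle|\le2M\eps
\]
for all $i$ and $h$.

We have shown that $\{e_f:f\in\cF_{\ell,p}\}$ has a $6M\eps$-net, in the maximum norm over $z_1,\dots,z_n$, whose log-cardinality is at most
\begin{align}\label{eq:entropy}
C\ell(\ell/\eps)^\kappa\log(2\ell/\eps)+C\eps^{-2}\log n.
\end{align}
Let $\eps_0:=\ell(\ell\log n/n)^\rho\ge n^{-1/2}$. Since $f(0)=0$, we have $0\le e_f\le1$, so the theorem is trivial if $\eps_0>1$. Otherwise $\ell\le n$, and for $\eps\in[\eps_0,1]$ the quantity \eqref{eq:entropy} is at most
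\[
C\ell(\ell/\eps)^{1/\rho}\log n=Cn(\eps_0/\eps)^{1/\rho}\le Cn(\eps_0/\eps)^2.
\]
Lemma~\ref{lem:chain} gives $\E\,\gen(P,\cF_{\ell,p})\le CM\eps_0\log n$, and McDiarmid's inequality finishes the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}
For vectors of equal length, $[x,y]:=\avg_ix_iy_i$ is the normalized inner product, $xy$ is the componentwise product, and $\dist(x,y)$ is the fraction of coordinates in which they differ. Let $t$ be the least integer with $2^{\kappa\beta t}\ge4n$, and put
\[
u:=\lfloor(1-\alpha/\beta)t\rfloor,\qquad r:=2^u,\qquad m_j:=2^j(t+j),\qquad m:=m_t,\qquad\eta:=(100t)^{-2}.
\]
Then $2\le t\le C\log n$, $1\le u\le t$, and $r$ divides $m$. Since $\kappa\beta=2-\alpha/\beta$, we also have
\begin{align}\label{eq:sizes}
2^{u+t}\ge2n,\qquad m^\alpha r^\beta\le m^\beta\le t^{\cO(1)}n^{1/\kappa}.
\end{align}
A \textit{table} is an array of signs $X=(X_{a,b})$ indexed by $a\in\{\pm1\}^u$ and $b\in\{\pm1\}^t$, with rows $X_a$. An \textit{assertion} is a vector $q=(a,b,\theta)\in\{\pm1\}^\nu$, where $\nu:=u+t+1$. It is \textit{true} if $X_{a,b}=\theta$. We will construct nets to which Lemma~\ref{lem:table} applies.

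\paragraph{Step 1: encoding the table}
Let $\Pi_j$ be the parity maps of Lemma~\ref{lem:code}. We define $\mathsf E_j:\{\pm1\}^{2^j}\to\{\pm1\}^{m_j}$ recursively. The map $\mathsf E_0$ repeats its input $t$ times. If $\xi$ is indexed by $(b_1,\dots,b_j)$, and $\xi_\pm$ are its halves with $b_j=\pm1$, then
\[
\mathsf E_j(\xi):=(v,\Pi_j(v)),\qquad v:=\big(\mathsf E_{j-1}(\xi_+),\mathsf E_{j-1}(\xi_-)\big).
\]
The lengths agree because $m_j=2m_{j-1}+2^j$.

For $a\in\{\pm1\}^u$, put $\chi_a^{0}:=1$ and $\chi_a^{j}:=(\chi_a^{j-1},a_j\chi_a^{j-1})$. The Walsh vectors $\chi_a:=\chi_a^{u}$ form an orthonormal basis of $\Reals^r$ for $[\cdot,\cdot]$. Whenever a vector of length $r$ is combined with one of length $m$, we extend it periodically. Define $c_a:=\mathsf E_t(X_a)\chi_a\in\{\pm1\}^m$, and define the $r\times m$ matrix $\Gamma$ by $\Gamma\omega:=\sum_a[c_a,\omega]\chi_a$. By orthonormality,
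\begin{align}\label{eq:Gamma}
[\chi_a,\Gamma\omega]=[c_a,\omega],\qquad\|\Gamma\|_2=r/\sqrt m.
\end{align}

Let $K:=2t+7$, and let $\cX$ be the set of tables with $|(\Gamma c_a)_i|\le K$ for all $a$ and $i$. We claim that a uniformly random table lies in $\cX$ with probability at least $7/8$. Fix $a,i$ and condition on $X_a$. Then
\[
(\Gamma c_a)_i=\chi_a(i)+\sum_{a'\ne a}Y_{a'}(X_{a'}),\qquad Y_{a'}(\xi):=[c_a\mathsf E_t(\xi),\chi_{a'}]\,\chi_{a'}(i).
\]
For each fixed $\xi$, Bessel's inequality gives $\sum_{a'}Y_{a'}(\xi)^2\le1$. Also, $\sum_{a'}Y_{a'}(\xi)$ is the average of $c_a\mathsf E_t(\xi)$ over the positions congruent to $i$ modulo $r$, so it lies in $[-1,1]$. The rows $X_{a'}$ with $a'\ne a$ are independent and identically distributed. Hence the means of the terms $Y_{a'}(X_{a'})$ sum to at most $2$ in absolute value, and their second moments sum to at most $1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E\exp(\pm(\Gamma c_a)_i)\le e^4$. By Markov's inequality and a union bound, $X\notin\cX$ with probability at most $2r^2e^{4-K}\le2e^{-3}<1/8$. From now on, $X\in\cX$.

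\paragraph{Step 2: the latent vector and the local tests}
Let $x$ be a real vector made of the following $J:=u+t+4$ blocks:
\[
s\in\Reals,\qquad q\in\Reals^\nu,\qquad\psi_j\in\Reals^{2^j}\ (1\le j\le u),\qquad y_j\in\Reals^{m_j}\ (0\le j\le t),\qquad\omega\in\Reals^m.
\]
Its total length is $k=\cO(m)$. The latent vector $h$ is obtained from $x$ by dividing each block $B$ by $\sqrt{J|B|}$, where $|B|$ is the length of the block. We regard functions of $x$ as functions of $h$, and note that
\begin{align}\label{eq:hnorm}
\|h\|^2=\frac1J\sum_B\avg_{i\in B}x_i^2.
\end{align}
Until Step~4 we fix $s=1$. Let $\bar x$ be a sign vector nearest to $x$.

For a sign vector $x$, write $q=(a,b,\theta)$ and $\psi_0:=1$. For $j\ge1$, split $y_j=(y_j^+,y_j^-,y_j^0)$ into parts of lengths $m_{j-1},m_{j-1},2^j$. Each of the following vector equations is a \textit{family of tests}, with one test for each coordinate:
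\begin{enumerate}
\item[(T1)] $\psi_j=(\psi_{j-1},a_j\psi_{j-1})$, for $j=1,\dots,u$;
\item[(T2)] $y_t=\omega\psi_u$;
\item[(T3)] $y_j^0=\Pi_j(y_j^+,y_j^-)$, for $j=1,\dots,t$;
\item[(T4)] $y_{j-1}=y_j^{b_j}$, for $j=1,\dots,t$;
\item[(T5)] $y_0=(\theta,\dots,\theta)$.
\end{enumerate}
There are $\cO(t)$ families, each with at most $m$ tests, and none depends on $X$. Every true assertion $q$ has an \textit{honest} sign vector that passes all the tests: take $\psi_j=\chi_a^j$, $\omega=c_a$ and $y_t=\mathsf E_t(X_a)$, and define the other $y_j$ by (T4).

We next express the tests by ReLUs. Let $S$ be the set of variables in a test. Outside (T4), the test prescribes the product of $\cO(t^2)$ signs, so its failure indicator is a function of $\sum_{i\in S}x_i$. We interpolate this function linearly, and extend it by constants. A test in (T4) has four variables, and its failure indicator is $\sum_\zeta\sigma(\langle\zeta,x_S\rangle-3)$, summed over the failing sign patterns $\zeta$. In both cases we obtain a function of real variables that is $16$-Lipschitz for the $\ell_1$ norm. Let $\phi$ be this function plus $16\sum_{i\in S}|x_i-\bar x_i|$. Then $\phi(x)$ is at least the failure indicator of $\bar x$, with equality if $x=\bar x$. Since
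\[
|x_i-\bar x_i|=|x_i-1|+|x_i+1|-|x_i|-1,
\]
$\phi$ is a linear combination of $t^{\cO(1)}$ ReLUs of affine functions of $x_S$, with all coefficients of size $t^{\cO(1)}$. Put
\[
V(x):=\sum_{\text{families}}\ \avg_{\text{tests}}\phi(x)+\sum_B\avg_{i\in B}|x_i-\bar x_i|.
\]
Thus $V(x)$ is at least the sum of the failure fractions of $\bar x$ over all families, plus the sum of the average rounding errors over all blocks.

\paragraph{Step 3: comparison with the table}
Define
\[
T(x):=1-K+\avg_{i\le r}\big|K\psi_u(i)-(\Gamma\omega)_i\big|,\qquad W:=T+(2K+2)V.
\]
At an honest vector, $V=0$. Since $X\in\cX$, the $i$th absolute value there equals $K-\chi_a(i)(\Gamma c_a)_i$, so $T=0$ by \eqref{eq:Gamma}. Hence $W=0$ at honest vectors. We claim that, for every real $x$ with $s=1$,
\begin{align}\label{eq:sound}
W(x)\ge V(x)\ge0,\qquad\text{and}\qquad W(x)\le\eta/2\ \text{ implies that $\bar q$ is true}.
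\end{align}

Write $\bar q=(a,b,\theta)$. By induction on $j$, $\dist(\bar\psi_u,\chi_a)$ is at most the sum of the failure fractions in (T1). Therefore $[\chi_a,\psi_u]\ge1-2V$. Moreover, $[c_a,\omega]\le1-2\,\dist(\bar\omega,c_a)+V$. By \eqref{eq:Gamma},
\[
T\ge1-K+K[\chi_a,\psi_u]-[c_a,\omega]\ge2\,\dist(\bar\omega,c_a)-(2K+1)V.
\]
This gives $W\ge V+2\,\dist(\bar\omega,c_a)$, and in particular the first part of \eqref{eq:sound}.

Suppose now that $W\le\eta/2$, so that every family has failure fraction at most $\eta/2$. Let $\xi^t:=X_a$ and $\xi^{j-1}:=(\xi^j)_{b_j}$, so that $\xi^0=X_{a,b}$. We show by downward induction that
\begin{align}\label{eq:induct}
\dist\big(\bar y_j,\mathsf E_j(\xi^j)\big)\le\eta.
\end{align}
For $j=t$ we have $\mathsf E_t(X_a)=c_a\chi_a$. The distance in \eqref{eq:induct} is thus at most the failure fraction of (T2), plus $\dist(\bar\psi_u,\chi_a)$, plus $\dist(\bar\omega,c_a)$. This sum is at most $W$.

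Assume \eqref{eq:induct} for some $j\ge1$. Write $\mathsf E_j(\xi^j)=(v,\Pi_j(v))$ and $v':=(\bar y_j^+,\bar y_j^-)$. Comparing lengths, we get $\dist(v',v)\le2\eta$ and $\dist(\bar y_j^0,\Pi_j(v))\le2t\eta$. By (T3),
\[
\dist(\Pi_j(v'),\Pi_j(v))\le(2t+1)\eta<1/4.
\]
Lemma~\ref{lem:code} now forces $\dist(v',v)<\eta/4$. Each half of $v'$ is then within $\eta/2$ of the corresponding half of $v$, and (T4) gives \eqref{eq:induct} for $j-1$.

Finally, \eqref{eq:induct} for $j=0$ and (T5) show that some coordinate of $\bar y_0$ equals both $X_{a,b}$ and $\theta$. This proves \eqref{eq:sound}.

\paragraph{Step 4: the reconstruction map}
In the expression of $W$ by ReLUs, multiply every constant term, inside or outside a ReLU, by $s$. This extends $W$ to all $x$ as a positively homogeneous net with one hidden layer and no biases. Its Lipschitz constant in the variable $s$ is at most $t^{\cO(1)}$, uniformly in $X$. Let $\Lambda:=2\nu+2/\eta$, and let $\Lambda'=t^{\cO(1)}$ bound the Lipschitz constant of $s-\Lambda W$ in $s$ for all $X$. Define
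\[
g_X(h):=\frac{\big(s-\Lambda W(x)-\Lambda'\sigma(-s),\ q\big)}{\sqrt{\nu+1}},\qquad z_{q^*}:=\frac{(1,q^*)}{\sqrt{\nu+1}}\quad\text{for }q^*\in\{\pm1\}^\nu,
\]
and pad both with zeros to length $d$. If $q^*$ is true, its honest vector has $\|h\|=1$ and $g_X(h)=z_{q^*}$. We claim that, for all $h\in\Reals^k$,
\begin{align}\label{eq:support}
(\nu+1)\langle z_{q^*},g_X(h)\rangle\le\begin{cases}(\nu+1)\|h\|&\text{for every }q^*,\\ \nu\|h\|&\text{if $q^*$ is false.}\end{cases}
\end{align}

First let $s=1$. By \eqref{eq:hnorm}, Jensen's inequality and \eqref{eq:sound},
\[
\|h\|\ge\frac1J\sum_B\avg_{i\in B}|x_i|\ge1-V\ge1-W.
\]
Also, $\langle q^*,q\rangle\le\langle q^*,\bar q\rangle+\nu W$. The left-hand side of \eqref{eq:support} is therefore at most
\[
1+\langle q^*,\bar q\rangle-\nu W-2W/\eta,
\]
which never exceeds $(\nu+1)(1-W)$. Suppose that $q^*$ is false. If $\bar q\ne q^*$, then $\langle q^*,\bar q\rangle\le\nu-2$. If $\bar q=q^*$, then $2W/\eta>1$ by \eqref{eq:sound}. In either case the expression is at most $\nu(1-W)$. This proves \eqref{eq:support} for $s=1$.

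The case $s>0$ follows by homogeneity, and $s=0$ by continuity. If $s<0$, replacing $s$ by $0$ does not decrease the left-hand side, by the choice of $\Lambda'$, and does not increase $\|h\|$. So \eqref{eq:support} always holds. The maps $g_X$, $X\in\cX$, thus satisfy the hypotheses of Lemma~\ref{lem:table} with $N=2^{u+t}$ and $\Delta=1/(\nu+1)$.

\paragraph{Step 5: the norms}
Using $|v|=\sigma(v)+\sigma(-v)$ and $v=\sigma(v)-\sigma(-v)$, write $g_X(h)=A_2\sigma(A_1h)$. The hidden neurons fall into $\cO(t)$ groups. For each group, we bound the product of the $\ell_p$ norms of its incoming and outgoing weights.

Each average in $V$, taken over $\mu\le m$ terms, gives a group of at most $t^{\cO(1)}\mu$ neurons. The linear terms and $\sigma(-s)$ give one more group of this kind, with $\mu=1$. Each of these neurons has one outgoing weight, of size at most $t^{\cO(1)}/\mu$. In the coordinates $h$, it has at most $t^{\cO(1)}$ incoming weights, each of size at most $t^{\cO(1)}\sqrt m$. Since $p\le2$, the product for the group is at most
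\[
t^{\cO(1)}\cdot\mu^{1/p-1}\cdot\mu^{1/p}\sqrt m\le t^{\cO(1)}m^\beta.
\]

The average in $T$ gives a group of $2r$ neurons, whose outgoing weights have $\ell_p$ norm at most $t^{\cO(1)}r^{1/p-1}$. Up to signs, their incoming weights consist of two copies of $K\sqrt{Jr}$ times the $r\times r$ identity and two copies of $\sqrt{Jm}\,\Gamma$. The former matrix has $\ell_p$ norm $K\sqrt J\,r^{1/p+1/2}$. For the latter, H\"older's inequality and \eqref{eq:Gamma} give
\[
\sqrt m\,\|\Gamma\|_p\le\sqrt m\,(mr)^\alpha\|\Gamma\|_2=m^\alpha r^{1/p+1/2}.
\]
The product for this group is therefore at most $t^{\cO(1)}m^\alpha r^\beta$.

By homogeneity, we can rescale each group so that its outgoing weights have $\ell_p$ norm $1$. Then $A_2$ does not depend on $X$, and \eqref{eq:sizes} gives $\|A_1\|_p\|A_2\|_p\le t^{\cO(1)}n^{1/\kappa}$ uniformly in $X$. The hidden width is at most $t^{\cO(1)}m\le t^{\cO(1)}n^{(4-p)/(6-p)}$.

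If $\ell>2$, we carry the positive and negative parts of the $\nu+1$ outputs through the remaining hidden layers by identity matrices, and subtract them in the last layer. Each extra layer multiplies the product of the norms by $\cO(t)$. The product is thus at most $M_0:=t^{C\ell}n^{1/\kappa}$.

Let $\lambda:=\min\{1/2,M/M_0\}$. After the layers are rescaled by factors independent of $X$, each $\pi_\cZ\circ(\lambda g_X)$ belongs to $\cF_{\ell,p}$. Lemma~\ref{lem:table} gives the lower bound $\lambda/(8(\nu+1))$ on the excess risk, and half of that on the generalization error. This proves the theorem.

\subsection{Proof of Theorem~\ref{thm:general}}
(a) Let $\eps_0:=\ell(\ell\log(nw)/n)^\alpha\ge n^{-1/2}$. Since $0\le e_f\le4$, we may assume that $\eps_0\le1$, which implies $\alpha>0$ and $\ell\le n$. For $\eps\in[\eps_0,1]$, put $\eta:=\eps/\ell$ and $N:=\lceil\eta^{-1/\alpha}\rceil$. By \eqref{eq:tail} and the volumetric estimate, the unit $\ell_p$ ball of matrices with at most $w^2$ entries can be partitioned into at most $(3w^2/\eta)^N$ sets of Frobenius diameter at most $4\eta$.

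Replacing one layer at a time, as in \cite{lr}, shows that two maps in the class differ on $\cH$ by at most $M\sum_j\|A_j-A_j'\|/M_j$. Hence the functions $e_f$ have a uniform $16M\eps$-net of log-cardinality at most
\[
C\ell(\ell/\eps)^{1/\alpha}\log(nw)=Cn(\eps_0/\eps)^{1/\alpha}\le Cn(\eps_0/\eps)^2.
\]
Now apply Lemma~\ref{lem:chain}.

(b) Let $N:=2n$. By the standard packing bound for the sphere, there are unit vectors $v_X\in\Reals^{k_1}$ indexed by $X\in\{\pm1\}^N$, with $k_1\le Cn$ and pairwise inner products at most $1/2$. Likewise, there are unit vectors $\zeta_{i,\theta}\in\Reals^{k_2}$ indexed by $i\le N$ and $\theta=\pm1$, with $k_2\le C\log n$ and pairwise inner products at most $1/2$. Let $k=d:=k_1+k_2$, and let $\cH$ be the convex hull of the points $(v_X,\zeta_{i,X_i})/\sqrt2$ over all $X$ and $i$. Padding with zeros, put
\[
g_X(h_1,h_2):=(\langle v_X,h_1\rangle,h_2),\qquad z_{i,\theta}:=(1,\zeta_{i,\theta})/\sqrt2.
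\]
The map $g_X$ sends the vertex indexed by $(X,i)$ to $z_{i,X_i}$. At the vertex $h$ indexed by $(X',i')$,
\[
\langle z_{i,\theta},g_X(h)\rangle=\tfrac12\langle v_X,v_{X'}\rangle+\tfrac12\langle\zeta_{i,\theta},\zeta_{i',X'_{i'}}\rangle.
\]
This is at most $1$, and it is at most $3/4$ if $\theta\ne X_i$. By linearity, the same bounds hold on all of $\cH$. Thus Lemma~\ref{lem:table} applies with $\Delta=1/4$.

The matrix of $g_X$ has $\ell_p$ norm at most $k_1^\alpha+k_2$. Carrying the positive and negative parts of its $k_2+1$ outputs through the hidden layers realizes $g_X$ as a ReLU net of depth $\ell$, with product of norms at most $M_0:=(C\log n)^\ell n^\alpha$. The choice $\lambda=\min\{1/2,M/M_0\}$ gives the claim.

\subsection{Sparse parity checks}\label{ssec:code}
\begin{lemma}\label{lem:code}
Let $1\le j\le t$, $\eta=(100t)^{-2}$ and $L=2^j(t+j-1)$. There is a map $\Pi_j:\{\pm1\}^L\to\{\pm1\}^{2^j}$, each coordinate of which is a product of at most $4/\eta$ input coordinates, such that
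\[
\eta/4\le\dist(v,v')\le2\eta\quad\Longrightarrow\quad\dist(\Pi_j(v),\Pi_j(v'))\ge1/4.
\]
\end{lemma}
\begin{proof}
Let each output be the product of $4/\eta$ inputs, all chosen independently and uniformly. Whether an output differs at $v$ and $v'$ depends only on the set of positions where $v$ and $v'$ differ. If this set has density $\mu\in[\eta/4,2\eta]$, the outputs differ independently, each with probability
\[
\tfrac12\big(1-(1-2\mu)^{4/\eta}\big)\ge\tfrac12(1-e^{-2})>0.43.
\]
By Hoeffding's inequality, fewer than a quarter of them differ with probability at most $\exp(-2^j/16)$. The binary entropy of $x$ is at most $2\sqrt x$, and $L\le2t\,2^j$. The number of sets of density at most $2\eta$ is therefore at most $\exp(2L\sqrt{2\eta})\le\exp(0.06\cdot2^j)$. Since $0.06<1/16$, a union bound finishes the proof.
\end{proof}

\subsection{A lower bound for classes that store a table}\label{ssec:table}
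The following is the usual no-free-lunch argument, adapted to coding schemes.

\begin{lemma}\label{lem:table}
Let $N\ge2n$ and $\Delta\in(0,1]$. Let $z_{i,\theta}\in\Reals^d$ be unit vectors indexed by $i\le N$ and $\theta=\pm1$, and let $\cX\subseteq\{\pm1\}^N$ have at least $\frac78\,2^N$ elements. Suppose that continuous maps $g_X:\cH\to\Reals^d$, $X\in\cX$, satisfy, for all $i$,
\[
z_{i,X_i}\in g_X(\cH),\qquad\max_{h\in\cH}\langle z_{i,X_i},g_X(h)\rangle\le1,\qquad\max_{h\in\cH}\langle z_{i,-X_i},g_X(h)\rangle\le1-\Delta.
\]
Let $0<\lambda\le1/2$, $f_X:=\pi_\cZ\circ(\lambda g_X)$ and $\cF:=\{f_X:X\in\cX\}$. Then every learning rule with values in $\cF$ has expected excess risk at least $\lambda\Delta/8$ for some $P$. Consequently, $\E\,\gen(P,\cF)\ge\lambda\Delta/16$ for some $P$.
\end{lemma}
\begin{proof}
For a unit vector $z$ and any $v$, we have $\|z-\pi_\cZ(v)\|\ge1-\max\{0,\langle z,v\rangle\}$. Hence
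\[
e_{f_X}(z_{i,X_i})=(1-\lambda)^2,\qquad e_{f_X}(z_{i,-X_i})\ge(1-\lambda+\lambda\Delta)^2\ge(1-\lambda)^2+\lambda\Delta.
\]
Let $P_X$ be the law of $z_{I,X_I}$ for a uniform index $I$. For $X,X'\in\cX$, it follows that
\[
\risk(P_X,f_{X'})-\risk(P_X,\cF)\ge\lambda\Delta\,\dist(X,X').
\]
Draw $X$ uniformly from $\{\pm1\}^N$, and let $f_{\hat X}$ be the output of the rule on $n$ samples from $P_X$. Given the sampled indices and their signs, at least $N/2$ entries of $X$ remain uniform, so $\E\,\dist(X,\hat X)\ge1/4$. The event $X\notin\cX$ contributes at most $1/8$ to this expectation. Therefore some $X\in\cX$ has $\E[\dist(X,\hat X)\mid X]\ge1/8$, which proves the first claim. Applying it to empirical risk minimization gives the second.
\end{proof}

\subsection{A chaining bound}\label{ssec:chain}
\begin{lemma}\label{lem:chain}
Let $\cE$ be a class of functions $\cZ\to[0,4]$, let $M\ge1$, and let $n^{-1/2}\le\eps_0\le1$. Suppose that, for all $z_1,\dots,z_n\in\cZ$ and $\eps\in[\eps_0,1]$, the class has a $16M\eps$-net in the maximum norm over these points, of log-cardinality $\cO(n\eps_0^2/\eps^2)$. Then
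\[
\E\sup_{e\in\cE}\big|\E_P[e(Z)]-\E_{P_n}[e(Z)]\big|\le CM\eps_0\log n.
\]
\end{lemma}
\begin{proof}
Use symmetrization and Dudley's entropy integral, truncated at radius $16M\eps_0$ (see, e.g., \cite[Lemma~A.5]{bft}). The left-hand side is at most
\[
\frac C{\sqrt n}+CM\eps_0+\frac{CM}{\sqrt n}\int_{\eps_0}^1\frac{\sqrt n\,\eps_0}{\eps}\,\mathrm d\eps\le CM\eps_0\log n.\qedhere
\]
\end{proof}

\end{document}
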